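# The Sample Complexity of Value-Function-Based Reinforcement Learning Under an Arbitrary Non-Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-function-based reinforcement-learning algorithms still converge when the minimum over actions is replaced by any other non-expansion. We ask what the replacement costs in samples, and we answer for every operator. Let $H$ be the effective horizon. To each family of non-expansions we attach an index $K\in[1,H]$, defined by an inequality for convex functions of one real variable. Up to logarithmic factors, $KH^3/\varepsilon^2$ samples per state-action pair suffice to estimate the optimal values to within any $\varepsilon$, and that many are necessary for small $\varepsilon$. We apply the theorem to Markov games, regularized models, and Q-learning. Every positively homogeneous operator, monotone or not, has horizon exponent three. Regularizing a single decision maker never raises the exponent. Regularizing both players of a game can produce any exponent strictly between three and four, and there are operators with exponent four.

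## 1 Introduction

A value-function-based learner repeatedly summarizes the values of the actions in a state by a single number. The summary may be a minimum, the value of a matrix game, an average under an exploration rule, or a soft minimum. Szepesvári & Littman (1999) showed that convergence does not depend on this choice: their analyses of Q-learning and of model-based learning apply to any summary that is a non-expansion.

This paper asks whether the amount of experience required is also independent of the summary. It is not, and we identify the property of the operator that determines it. Section 2 states the main theorem and makes it explicit for the usual kind of operator. Section 3 applies it to particular models and to Q-learning. Section A contains the proof.

### 1.1 Generalized MDPs and Their Sample Complexity

We use a form of the generalized Markov decision process (MDP) of Littman & Szepesvári (1996). Let $\|\cdot\|$ be the maximum norm. A *summary operator* is a map $f:\mathbb R^m\to\mathbb R$ with
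$$f(0)=0,\qquad |f(q)-f(q')|\le\|q-q'\|.$$
We do not assume monotonicity, convexity, or smoothness. Throughout, $\mathcal F$ is a family of summary operators, possibly of different arities. It always includes the identity map of $\mathbb R$, which serves for states with a single action.

A *skeleton* consists of a finite set of states and, for each state $x$, a finite action set and an operator $f_x\in\mathcal F$ of matching arity. Let $N$ be the number of state-action pairs. An *$\mathcal F$-MDP* adds, for each pair $(x,a)$, a joint distribution of a cost $c\in[-1,1]$ and a next state $y$. Fix a discount factor $1/2\le\gamma<1$, and put
$$H=\frac1{1-\gamma},\qquad J=[-H,H].$$
The optimal Q function is the unique solution of
$$Q^*(x,a)=E[\,c+\gamma v^*(y)\mid x,a\,],\qquad v^*(y)=f_y(Q^*(y,\cdot)). \tag{1}$$
Its values lie in $J$.

The learner knows $\gamma$ and the skeleton. For each pair it receives $n$ samples $(c_i,y_i)$, and all samples are independent. An estimator is *$(\varepsilon,\delta)$-accurate* if its output is within $\varepsilon$ of $Q^*$ with probability at least $1-\delta$. The *model-based estimate* $\hat Q$ is the fixed point of the $\gamma$-contraction
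$$(\hat TQ)(x,a)=\frac1n\sum_{i=1}^n\big(c_i+\gamma f_{y_i}(Q(y_i,\cdot))\big),$$
where the sum runs over the samples of $(x,a)$.

Hoeffding's inequality and the contraction property show that $n$ of order $H^4\varepsilon^{-2}\ln(N/\delta)$ always suffices (cf. Kearns & Singh 1999). For the minimum, Azar, Munos, & Kappen (2013) proved that the correct power of $H$ is three. The same power was later obtained for turn-based games (Sidford *et al.* 2020) and simultaneous-move games (Zhang *et al.* 2020). Those proofs bound the variance of the return of a policy, and a general non-expansion does not come with policies of bounded cost. For general contractions there are bounds in terms of the individual instance (Mou *et al.* 2022), but they leave open how hard the instances built from a given operator can be.

## 2 The Sample-Complexity Theorem

A state passes a small error in its action values on to its own value, which may lie elsewhere in $J$. Suppose the operators can carry an error both up and down $J$ with little attenuation. Then one can build a loop that has large variance at every step and also retains errors for a long time. The following definitions describe a certificate that no such loop exists.

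### 2.1 Definitions and Theorem

**Definition 1** *A* tangent *at scale $H$ is a triple $(q,v,\pi)$ such that some $f\in\mathcal F$ is differentiable at $q$, with $\|q\|<H$, $v=f(q)$, and $\pi=\nabla f(q)$.*

Every tangent has $|v|<H$ and $\|\pi\|_1\le1$.

**Definition 2** *A* barrier of weight $b$ *is a convex function $\lambda:J\to[0,b]$ such that every tangent at scale $H$ satisfies*
$$\lambda(v)\le\sum_a|\pi_a|\,\lambda(q_a)+b\Big(1-\|\pi\|_1+\frac1H\Big). \tag{2}$$
*The barrier is* curved *if $\lambda(v)-(v/H)^2$ is convex. The* index *$K=K(\mathcal F,H)$ is the infimum of the weights of curved barriers.*

The function $(v/H)^2$ is always a curved barrier of weight $H$. Every curved barrier has $\lambda(H)+\lambda(-H)-2\lambda(0)\ge2$. Hence
$$1\le K\le H.$$

**THEOREM 3** *There is a universal constant $c_0>0$ such that the following hold for every family $\mathcal F$ and every $H\ge2$.*

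1. *For every $\mathcal F$-MDP, every $\varepsilon>0$, and every $\delta\in(0,1)$, the model-based estimate is $(\varepsilon,\delta)$-accurate provided that*
$$n\ge\frac{15\,KH^3}{\varepsilon^2}\ln\frac{2N}\delta .$$

2. *There are a skeleton and a number $\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $0<\delta<1/4$, then any estimator that is $(\varepsilon,\delta)$-accurate on all $\mathcal F$-MDPs with this skeleton requires*
$$n\ge c_0\max\Big(1,\frac K{\log_2H}\Big)\frac{H^3}{\varepsilon^2}\ln\frac1{4\delta}.$$

Part 1 reduces a statement about all MDPs to Inequality (2), which mentions neither states nor transition probabilities. Part 2 says that this method of proof is complete up to logarithmic factors: when there is no curved barrier of small weight, no estimator does well. In particular, the model-based estimate is nearly minimax optimal for every family, although it makes no use of $K$.

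We say that $\mathcal F$ has *horizon exponent* $e$ if $KH^3=H^{e+o(1)}$ as $H\to\infty$.

### 2.2 Operators That Commute With Constants

Most operators in use satisfy $f(q+z\mathbf 1)=f(q)+z$ for all real $z$. Their gradients sum to one and have $\ell_1$-norm at most one, so they are probability vectors. For these operators the index can be read off from the *defect* $v-\pi\cdot q$, which measures the failure of Euler's identity for homogeneous functions. For any $H>0$, put
$$R_\pm(H)=\sup\Big\{\pm(v-\pi\cdot q)-\frac{\operatorname{Var}_\pi(q)}{4H}\Big\},\qquad R(H)=\min\big(R_+(H),R_-(H)\big).$$
The supremum is over tangents at scale $H$, and $\operatorname{Var}_\pi(q)$ is the variance of $q_a$ when $a$ is drawn from $\pi$. Both suprema are non-negative because $\mathcal F$ contains the identity.

**PROPOSITION 4** *Suppose every member of $\mathcal F$ commutes with constants, and let $H'=H/(16\ln(16H))$. Then*
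$$\tfrac14R(H')\le K\le4\max\big(1,R(H)\big).$$

*Proof.* Replacing each $f$ by $q\mapsto-f(-q)$ reflects the barriers about zero and exchanges $R_+$ with $R_-$. We use this symmetry in both bounds.

For the upper bound, let $\lambda(v)=(1+v/H)^2$. On $J$ this function is increasing and $(4/H)$-Lipschitz, with values in $[0,4]$. For any tangent,
$$\lambda(v)\le\lambda(\pi\cdot q)+\frac4H\Big(R_+(H)+\frac{\operatorname{Var}_\pi(q)}{4H}\Big)=\sum_a\pi_a\lambda(q_a)+\frac{4R_+(H)}H .$$
Thus $K\le4\max(1,R_+(H))$, and by symmetry the same holds with $R_-$.

For the lower bound, let $\lambda$ be a curved barrier of weight $b\le2H$. By symmetry, assume that its right derivative at zero is non-negative. Almost everywhere on $I=[H/4,3H/4]$ we then have
$$\frac1{2H}\le\lambda'\le\frac{4b}H\le8.$$
Put $\kappa=4H'$ and
$$\Theta(v)=\frac\kappa{2H}\,e^{(v-3H/8)/\kappa}.$$
Then $\Theta'\le1/(2H)$ to the left of $3H/8$, and $\Theta'\ge8$ to the right of $5H/8$. So $\lambda-\Theta$ attains its maximum over $I$ at some $z\in[3H/8,5H/8]$.

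Take a tangent at scale $H'$ for which $\rho=v-\pi\cdot q-\operatorname{Var}_\pi(q)/\kappa$ is positive. Note that $\rho\le2H'<\kappa$. Add a constant to $q$ so that $v=z$. This changes neither $\pi$ nor $\rho$, and it puts every $q_a$ in $I$, since $|q_a-v|\le2H'\le H/8$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$\sum_a\pi_ae^{(q_a-z)/\kappa}\le e^{(\pi\cdot q-z)/\kappa}\Big(1+\frac{\operatorname{Var}_\pi(q)}{\kappa^2}\Big)\le e^{-\rho/\kappa}.$$
By Inequality (2) and the choice of $z$,
$$\frac bH\ge\lambda(z)-\sum_a\pi_a\lambda(q_a)\ge\Theta(z)-\sum_a\pi_a\Theta(q_a)\ge\frac\kappa{2H}\big(1-e^{-\rho/\kappa}\big)\ge\frac\rho{4H}.$$
Hence $b\ge R_+(H')/4\ge R(H')/4$. $\square$

A family can therefore be hard only if it has large defects of *both* signs.

## 3 Analysis of Particular Models and Algorithms

In this section, we estimate the index for several families and then turn to model-free learning.

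### 3.1 Markov Games and Other Homogeneous Models

**COROLLARY 5** *Suppose $f(tq)=tf(q)$ for all $t>0$ and all $f\in\mathcal F$. Then $K=1$. Consequently, $15H^3\varepsilon^{-2}\ln(2N/\delta)$ samples per pair suffice for every $\varepsilon>0$.*

*Proof.* Euler's identity gives $v=\pi\cdot q$ for every tangent. By the Cauchy-Schwarz inequality, $v^2\le\sum_a|\pi_a|q_a^2$. So $(v/H)^2$ is a curved barrier of weight one. $\square$

The corollary covers the minimum and maximum, the value of a matrix game (Littman 1994), medians, and rank-based exploration rules, in any combination. It also covers operators that are not monotone.

For ordinary MDPs the rate is known. Agarwal, Kakade, & Yang (2020) obtained it for $\varepsilon\le\sqrt H$, Li *et al.* (2020) reached $\varepsilon\le H$, and Zurek & Chen (2026) determined the complexity up to constants. These works also produce a near-optimal policy, which we do not attempt. For discounted simultaneous-move games, the bound of Zhang *et al.* (2020) requires $\varepsilon\le\sqrt H$. Corollary 5 removes that restriction for the estimation of values.

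### 3.2 Regularized MDPs and Regularized Games

Let $\Omega$ be a lower semicontinuous penalty on the distributions over $m\ge2$ actions, with minimum zero. A regularized minimizer and a regularized maximizer use the operators
$$f_\Omega(q)=\min_\pi\big(\pi\cdot q+\Omega(\pi)\big),\qquad \bar f_\Omega(q)=-f_\Omega(-q).$$
The first defines a regularized MDP (Geist, Scherrer, & Pietquin 2019). The two together define a regularized alternating game. When $\Omega$ is a multiple of the Kullback-Leibler divergence from the uniform distribution, one obtains mellowmax (Asadi & Littman 2017) and a version of two-player soft Q-learning (Grau-Moya, Leibfried, & Bou-Ammar 2018).

**THEOREM 6** *In the following statements, $C$ denotes a positive constant depending only on $m$ and, in Part 3, on $\beta$.*

1. *Every family of operators of the form $f_\Omega$ has $K\le4$, however large the penalties are.*

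2. *Let $\Omega(\pi)=\tau\sum_a\pi_a\ln(m\pi_a)$ with $1\le\tau\le H/(C\ln H)$. Then the family $\{f_\Omega,\bar f_\Omega\}$ has $\tau/C\le K\le C\tau$.*

3. *Let $\Omega(\pi)=\sum_a\pi_a^{-\beta}-m^{1+\beta}$ with $\beta>0$. Then the family $\{f_\Omega,\bar f_\Omega\}$ has*
$$C^{-1}(H/\ln H)^{\beta/(1+\beta)}\le K\le CH^{\beta/(1+\beta)}.$$
*Its horizon exponent is therefore $3+\beta/(1+\beta)$.*

*Proof.* We apply Proposition 4. Any minimizing $\pi$ is a supergradient of the concave function $f_\Omega$, so it equals the gradient wherever the gradient exists. The defect of $f_\Omega$ is thus $\Omega(\pi)\ge0$. In Part 1 this gives $R_-=0$, which proves the claim.

In Parts 2 and 3 the penalty is strictly convex. The minimizer is then unique, so $f_\Omega$ is differentiable everywhere. By symmetry,
$$R(H)=\sup_{\|q\|<H}\Big\{\Omega(\pi)-\frac{\operatorname{Var}_\pi(q)}{4H}\Big\},\qquad\pi=\nabla f_\Omega(q).$$

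In Part 2, $R(H)\le\tau\ln m$. At $q=(\tau,0,\dots,0)$, the minimizer is non-uniform and does not depend on $\tau$. Hence $\Omega(\pi)=c_m\tau$ for some $c_m>0$, while $\operatorname{Var}_\pi(q)\le\tau^2$. For $\tau$ in the stated range with $C$ large enough, we have $\tau<H'$ and
$$R(H')\ge c_m\tau-\frac{\tau^2}{4H'}\ge\frac{c_m\tau}2.$$

In Part 3, the first-order condition says that $q_a-\beta\pi_a^{-1-\beta}$ does not depend on $a$. Comparing $a$ with an action of probability at least $1/m$ gives $\beta\pi_a^{-1-\beta}\le\beta m^{1+\beta}+2H$. So $R(H)=O(H^{\beta/(1+\beta)})$.

For the reverse bound, take $q=(z,0,\dots,0)$ with $z=H/(1+\beta)$. The first-order condition gives $z\le\beta\pi_1^{-1-\beta}$. Therefore
$$\operatorname{Var}_\pi(q)\le\pi_1z^2\le\beta z\,\pi_1^{-\beta}\le H\pi_1^{-\beta},$$
and so
$$R(H)\ge\tfrac34\pi_1^{-\beta}-m^{1+\beta}\ge\tfrac34(z/\beta)^{\beta/(1+\beta)}-m^{1+\beta}.$$
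This holds at every scale. Using it at $H'$, together with $K\ge1$, completes the proof. $\square$

For $\beta=1$ the penalty is a multiple of the reverse $\chi^2$ divergence. Either player alone then has exponent $3$, while the game between them has exponent $7/2$. Thus two statistically easy operators can be hard in combination.

### 3.3 An Operator With Exponent Four

Fix $\sigma>0$. Let $g$ be the continuous function with $g(0)=0$ that has slope one on the intervals $(2k\sigma,(2k+1)\sigma)$, $k\in\mathbb Z$, and slope zero between them. Define
$$f(q_1,q_2)=q_1+g(q_2-q_1).$$
Its gradient, where it exists, is $(1,0)$ or $(0,1)$, so $f$ is a summary operator. Since $0\le g(z)-z/2\le\sigma/2$, it differs from the average of $q_1$ and $q_2$ by at most $\sigma/2$.

**PROPOSITION 7** *If $H'\ge2\sigma$, the family $\{f\}$ has $K\ge H'/16$. Its horizon exponent is four.*

*Proof.* All tangents have $\operatorname{Var}_\pi(q)=0$. Both gradients occur at scale $H'$ with $z=q_2-q_1\in(H',H'+2\sigma)$. The corresponding defects are $g(z)\ge H'/2$ and $g(z)-z\le-H'/4$. So $R(H')\ge H'/4$, and Proposition 4 applies. $\square$

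The elementary $H^4$ bound is thus essentially the best that follows from the non-expansion property alone.

The example also shows why Part 2 of Theorem 3 must be restricted to small $\varepsilon$. Replacing $f$ by the average changes $Q^*$ by at most $\sigma H/2$. When $\varepsilon\ge\sigma H$, the learner can make this replacement and attain the rate of Corollary 5.

### 3.4 Q-learning

Let $Q_0$ take values in $J$. At each step, Q-learning selects one pair $(x,a)$, takes its next unused sample $(c,y)$, and sets
$$Q_{t+1}(x,a)=(1-\alpha)Q_t(x,a)+\alpha\big(c+\gamma f_y(Q_t(y,\cdot))\big).$$
The other entries are unchanged. The order of updates may depend on the samples in any way, so learning along a single trajectory under any policy is included.

**THEOREM 8** *Let $0<\varepsilon\le H$, $\delta\in(0,1)$, and $T\ge1$. Put*
$$L=\ln\frac{2NT^2}\delta,\quad\alpha=\frac{\varepsilon^2}{60KH^3L},\quad k=\Big\lceil\frac1\alpha\ln\frac{36H^2}\varepsilon\Big\rceil,\quad M=\Big\lceil6H\ln\frac{3H}\varepsilon\Big\rceil.$$
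*Call a run of consecutive steps an* epoch *if it updates every pair at least $k$ times. With probability at least $1-\delta$, every order of updates whose first $T$ steps contain $M$ disjoint epochs gives $\|Q_T-Q^*\|\le\varepsilon$.*

*Proof.* We may assume $M\le T$. We use the metric $d$ of Section A.1, built from a curved barrier of weight $b\le25K/24$. Let
$$r_j=\max\Big(\varepsilon,\;3H\big(1-\tfrac1{6H}\big)^j\Big).$$
Apply Lemma 10 to the targets $c+\gamma v^*(y)$, with weights $p_0=(1-\alpha)^k$ and $p_i=\alpha(1-\alpha)^{k-i}$. Do so for each pair, each window of $k$ consecutive samples among its first $T$, and each radius $(1-\frac1{3H})r_j$ with $j<M$. All these conclusions hold together with probability at least $1-2NT^2e^{-L}=1-\delta$.

On this event, we claim that $d(Q_t,Q^*)\le r_j$ from the end of epoch $j$ until time $T$. For $j=0$ this holds because all iterates lie in $J$. Assume it for some $j<M$, and let $t\le T$ be at or after the end of epoch $j+1$.

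The last $k$ updates of any pair took place after epoch $j$. By Lemma 9, their targets are within $d$-distance $(1-\frac1{3H})r_j$ of the corresponding targets computed from $v^*$. This radius is at least $5\varepsilon/6$, so Lemma 10 gives
$$d(Q_t,Q^*)\le\Big(1-\frac1{3H}\Big)r_j+\frac{24\,bH^2\alpha L}{5\varepsilon}+3He^{-\alpha k}.$$
Each of the last two terms is at most $\varepsilon/(12H)$. The total is at most $(1-\frac1{6H})r_j\le r_{j+1}$, which proves the claim. Finally, $r_M=\varepsilon$ and $\|Q_T-Q^*\|\le d(Q_T,Q^*)$. $\square$

Up to logarithmic factors, $Mk$ is $KH^4/\varepsilon^2$. For the minimum, Wainwright (2019) obtained the power five from contraction arguments, and Li *et al.* (2024) showed that four is the correct power. Peng (2026) gives an asynchronous $H^4$ bound that, like ours, uses concentration only along the samples of each pair. Theorem 8 extends the power four to all families of bounded index. These include Markov games and regularized MDPs.

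## 4 Conclusions

Non-expansions are interchangeable as far as convergence is concerned, but their sample complexities differ by as much as a factor of the horizon. The index measures this difference for every operator. For operators that commute with constants, it is governed by the smaller of the two one-sided defects in Euler's identity, after a correction for variance.

The proof draws on several existing ideas:

- Comparing a learning process with one whose targets are frozen at $v^*$ is the method of Szepesvári & Littman (1999).
- The quadratic barrier is a form of the total-variance argument of Azar, Munos, & Kappen (2013).
- Changing the metric on the real line to obtain a contraction is familiar from work on correlation decay (Li, Lu, & Yin 2013), and exp-concavity is a standard tool in prediction (Cesa-Bianchi & Lugosi 2006).
- Extracting a special function from an extremal problem follows Burkholder's method (Osękowski 2012).
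- The testing step is a local two-point argument, as in Khamaru *et al.* (2021).

We do not know whether the factor $\log H$ between the two parts of Theorem 3 can be removed. A characterization at each fixed accuracy is also open. By Section 3.3, it would have to involve more than the index.

## A Proof of the Sample-Complexity Theorem

Section A.1 proves Part 1 by turning a curved barrier into a metric whose balls absorb sampling noise. Section A.2 constructs hard instances and proves a lower bound in terms of a quantity $B$. Section A.3 builds a curved barrier of weight $O(B\log H)$, which gives Part 2.

### A.1 A Change of Metric

Fix a curved barrier $\lambda$ of weight $b$. On $J$ define
$$\omega(v)=1-\frac{\lambda(v)}{4b},\qquad h(v)=\int_0^v\frac{dz}{\omega(z)},\qquad d(u,v)=|h(u)-h(v)|.$$
The function $\omega$ is concave with values in $[3/4,1]$. Hence
$$|u-v|\le d(u,v)\le\tfrac43|u-v|. \tag{3}$$
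For vectors, $d$ denotes the maximum over coordinates.

**LEMMA 9** *For $f\in\mathcal F$, $c\in[-1,1]$, and vectors $q,q'$ with entries in $J$,*
$$d\big(c+\gamma f(q),\,c+\gamma f(q')\big)\le\Big(1-\frac1{3H}\Big)d(q,q').$$

*Proof.* By Inequality (2), every tangent satisfies
$$\sum_a|\pi_a|\,\omega(q_a)\le\|\pi\|_1-\frac{\lambda(v)}{4b}+\frac14\Big(1-\|\pi\|_1+\frac1H\Big)\le\omega(v)+\frac1{4H}\le\Big(1+\frac1{3H}\Big)\omega(v).$$
The map $h\circ f\circ h^{-1}$, with $h^{-1}$ applied to each coordinate, is Lipschitz on a box. By Rademacher's theorem and the chain rule, its partial derivatives are almost everywhere $\pi_a\omega(q_a)/\omega(v)$. Its gradient therefore has $\ell_1$-norm at most $1+1/(3H)$ almost everywhere. So $f$ is Lipschitz with this constant in the metric $d$.

Next, $c+\gamma v=(1-\gamma)(Hc)+\gamma v$ is a convex combination of points of $J$. Concavity gives
$$\omega(c+\gamma v)\ge\gamma\omega(v)+\frac3{4H}.$$
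In the coordinate $h$, the map $v\mapsto c+\gamma v$ thus has derivative
$$\frac{\gamma\omega(v)}{\omega(c+\gamma v)}\le1-\frac3{4H}.$$
The product of the two Lipschitz constants is at most $1-1/(3H)$. $\square$

The next lemma is where curvature is used. For equal weights, the radius grows by a term of order $1/k$ instead of $1/\sqrt k$.

**LEMMA 10 (ABSORPTION LEMMA)** *Let $Y_1,\dots,Y_k$ be independent $J$-valued random variables with common mean $\mu$. Fix $r,L,\alpha>0$ and a probability vector $(p_0,\dots,p_k)$ with $p_i\le\alpha$ for $i\ge1$. With probability at least $1-2e^{-L}$, the inequality*
$$d\Big(\sum_{i=0}^kp_iZ_i,\ \mu\Big)\le r+\frac{4bH^2\alpha L}r+3Hp_0$$
*holds simultaneously for all $Z_0,\dots,Z_k\in J$ such that $d(Z_i,Y_i)\le r$ for every $i\ge1$.*

*Proof.* Let $\psi(v)$ be the largest point of $J$ within $d$-distance $r$ of $v$, and let $\theta=3r/(8bH^2)$. We first show that $e^{\theta\psi}$ is concave.

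Consider the interval on which $v>-H$ and $\psi(v)<H$. There $h(\psi(v))=h(v)+r$, so $\psi'(v)=\omega(\psi(v))/\omega(v)$. The logarithm of $(e^{\theta\psi})'$ is locally Lipschitz, and its derivative is almost everywhere
$$\frac{\theta\,\omega(\psi(v))+\omega'(\psi(v))-\omega'(v)}{\omega(v)}. \tag{4}$$
Since $\lambda$ is curved and $\psi(v)-v\ge3r/4$,
$$\omega'(\psi(v))-\omega'(v)\le-\frac{\psi(v)-v}{2bH^2}\le-\theta .$$
So Expression (4) is non-positive. The continuous function $e^{\theta\psi}$ is therefore increasing and concave until $\psi$ reaches $H$, and constant afterwards. Hence it is concave on $J$.

By Jensen's inequality, $X_i=\theta(\psi(Y_i)-\psi(\mu))$ satisfies $Ee^{X_i}\le1$. Since $p_i/\alpha\le1$, also $Ee^{(p_i/\alpha)X_i}\le1$. Independence and Markov's inequality show that, with probability at least $1-e^{-L}$,
$$\sum_{i\ge1}p_i\big(\psi(Y_i)-\psi(\mu)\big)\le\frac{\alpha L}\theta .$$
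Every admissible choice has $Z_i\le\psi(Y_i)$ for $i\ge1$. On this event, $Z=\sum_ip_iZ_i$ therefore satisfies
$$Z\le\psi(\mu)+\frac{\alpha L}\theta+2Hp_0.$$
By Inequality (3),
$$h(Z)-h(\mu)\le r+\frac{32\,bH^2\alpha L}{9r}+\frac83Hp_0 .$$
Reflecting $J$ about zero gives the same bound on $h(\mu)-h(Z)$, with the same probability. $\square$

*Proof of Part 1 of Theorem 3.* Choose a curved barrier of weight $b\le25K/24$. Put
$$L=\ln\frac{2N}\delta,\qquad r=\Big(1-\frac1{3H}\Big)\varepsilon\ge\frac{5\varepsilon}6.$$
For each pair $(x,a)$, apply Lemma 10 to $Y_i=c_i+\gamma v^*(y_i)$, with $p_0=0$ and $p_i=\alpha=1/n$. The mean of $Y_i$ is $Q^*(x,a)$. All $N$ conclusions hold with probability at least $1-\delta$.

On this event, let $Q$ take values in $J$ and satisfy $d(Q,Q^*)\le\varepsilon$. By Lemma 9, the targets $Z_i=c_i+\gamma f_{y_i}(Q(y_i,\cdot))$ satisfy $d(Z_i,Y_i)\le r$. Therefore
$$d(\hat TQ,Q^*)\le r+\frac{4bH^2L}{nr}\le r+\frac\varepsilon{3H}=\varepsilon .$$
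The contraction $\hat T$ maps this non-empty closed ball into itself, so the ball contains $\hat Q$. Inequality (3) gives $\|\hat Q-Q^*\|\le\varepsilon$. $\square$

### A.2 The Construction of Hard Instances

Fix $u\in(-H,H)$. We measure how well an error at the value $u$ can be carried to other values.

A *fragment at $u$* is a finite set of states, each with a *label* $(v(x),s(x))\in J\times[-1,1]$, subject to two requirements.

1. Two of the states are the *hubs* $x_+$ and $x_-$, labeled $(u,1)$ and $(u,-1)$. Their dynamics are left unspecified.

2. Every other state $x$ has an operator $f_x\in\mathcal F$ and, for each action $a$, a deterministic cost $c(x,a)\in[-1,1]$ and a next-state distribution $P_{x,a}$ on the fragment. The function $V_\zeta=v+\zeta s$ satisfies
$$V_\zeta(x)=f_x\Big(\big(c(x,a)+\gamma P_{x,a}V_\zeta\big)_a\Big)+o(\zeta)\qquad(\zeta\to0), \tag{5}$$
with exact equality at $\zeta=0$.

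Two fragments at $u$ can be glued along their hubs. A fragment also has a mirror image, obtained by negating $s$ and exchanging the names of the hubs. Mirror images are what allow us to handle negative partial derivatives.

Let $S_u$ be the set of all averages of labels under a probability distribution on some fragment at $u$. By gluing and mirroring, $S_u$ is convex and invariant under $s\mapsto-s$. Absorbing single-action states with costs $\pm1$ can be labeled $(\pm H,0)$, so $S_u$ contains $J\times\{0\}$. Define
$$g_u(v)=\sup\{s:(v,s)\in S_u\},\qquad\lambda_u=1-g_u .$$

**LEMMA 11** *The function $\lambda_u$ is a barrier of weight one, and $\lambda_u(u)=0$.*

*Proof.* The function $g_u$ is concave, takes values in $[0,1]$, and equals one at $u$.

Let $(q,v,\pi)$ be a tangent of $f\in\mathcal F$, and choose $(q_a,s_a)\in S_u$ for each $a$. Glue together fragments that realize these points, and add a state with operator $f$. Give its action $a$ the cost $q_a/H$ and a next-state distribution with average label $(q_a,s_a)$. Under $V_\zeta$, its action values are $q_a+\gamma\zeta s_a$. So Equation (5) holds if the new state is labeled $(v,\gamma\sum_a\pi_as_a)$.

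The signs of the $s_a$ can be chosen freely. Hence
$$g_u(v)\ge\gamma\sum_a|\pi_a|\,g_u(q_a)\ge\sum_a|\pi_a|\,g_u(q_a)-\frac1H .$$
This is Inequality (2) for $\lambda_u$ with $b=1$. $\square$

Now define
$$B=\sup\ \frac{(w/H)^2}{\frac1H+\frac12\big(\lambda_u(u-w)+\lambda_u(u+w)\big)}, \tag{6}$$
where the supremum is over all $u$ and $w>0$ with $[u-w,u+w]\subseteq J$. Clearly $B\le H$. Taking $u=0$ and $w=H$ gives $B\ge2/3$.

**LEMMA 12** *Part 2 of Theorem 3 holds with the lower bound*
$$n\ge\frac{BH^3}{576\,\varepsilon^2}\ln\frac1{4\delta}.$$

*Proof.* Choose $u$, $w$, and points $(u+w,s_+)$ and $(u-w,s_-)$ of $S_u$ such that $\ell=1-(s_++s_-)/2$ satisfies
$$\frac{(w/H)^2}{1/H+\ell}\ge\frac B2 .$$
Glue together fragments realizing these two points, along with their mirror images. Let $\nu_\pm$ be the distributions with average labels $(u\pm w,s_\pm)$, and let $\bar\nu_\pm$ be their mirror images. Put $p=1/(1+H\ell)$.

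For $0\le\xi<1$, complete the fragment to an MDP $M_\xi$. Each hub has a single action, of cost $u/H$. The next-state distributions are
$$x_+:\quad(1-p)\,\delta_{x_+}+\tfrac p2(1+\xi)\,\nu_++\tfrac p2(1-\xi)\,\nu_-,$$
$$x_-:\quad(1-p)\,\delta_{x_-}+\tfrac p2(1-\xi)\,\bar\nu_++\tfrac p2(1+\xi)\,\bar\nu_-,$$
where $\delta_x$ is the point mass at $x$. The skeleton does not depend on $\xi$.

Let
$$\kappa=\frac{\gamma pw}{1/H+\gamma p\ell}.$$
Since $p\ell\le1/H$ and $\gamma\ge1/2$, we have $\kappa\ge pwH/4$. Set $\zeta=\kappa\xi$. At the hub $x_\pm$, one Bellman update of $V_\zeta$ gives
$$u\pm\gamma\big(pw\xi+(1-p\ell)\zeta\big)+O(\xi^2)=u\pm\zeta+O(\xi^2).$$
Together with Equation (5), this shows that $V_\zeta$ has Bellman residual $o(\xi)$ at every state of $M_\xi$. The Bellman operator is a $\gamma$-contraction. So the optimal value of $x_+$ is $u$ in $M_0$ and $u+\kappa\xi+o(\xi)$ in $M_\xi$. Taking $\xi=3\varepsilon/\kappa$, these values differ by more than $2\varepsilon$ for all sufficiently small $\varepsilon$.

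The two MDPs differ only at the hubs. Even if a sample from a hub reveals which mixture component produced it, its $\chi^2$ divergence under $M_\xi$ relative to $M_0$ is only $p\xi^2$. The Kullback-Leibler divergence between the laws of all the data is therefore at most $2np\xi^2$.

The Bretagnolle-Huber inequality (Lattimore & Szepesvári 2020, Theorem 14.2) states that, for probability measures $P,P'$ and any event $E$,
$$P(E)+P'(E^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P\,\|\,P')\big).$$
An $(\varepsilon,\delta)$-accurate estimator distinguishes $M_\xi$ from $M_0$ with error probability at most $\delta$ under each. Hence $2np\xi^2\ge\ln(1/(4\delta))$. Finally,
$$\frac1{2p\xi^2}=\frac{\kappa^2}{18p\varepsilon^2}\ge\frac{pw^2H^2}{288\,\varepsilon^2}=\frac{H^3}{288\,\varepsilon^2}\cdot\frac{(w/H)^2}{1/H+\ell}\ge\frac{BH^3}{576\,\varepsilon^2}.\qquad\square$$

### A.3 From Slopes to Curvature

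Equation (6) forces the barriers $\lambda_u$ to grow on at least one side of $u$. It remains to assemble them into a single curved barrier. Below, $|E|$ is Lebesgue measure, and second derivatives are taken in the sense of distributions on $(-H,H)$.

**LEMMA 13** *Let $\lambda$ be a barrier of weight $b$.*

1. *The sum of $\lambda$ and a barrier of weight $b'$ is a barrier of weight $b+b'$.*

2. *If $\tilde\lambda$ is convex and $\lambda\le\tilde\lambda\le\lambda+b'/H$, then $\tilde\lambda$ is a barrier of weight $b+b'$.*

3. *If $|\lambda'|\ge\sigma>0$ almost everywhere on a measurable set $E\subseteq J$, then there is a barrier $\tilde\lambda$ of weight $2b|E|/(\sigma H^2)$ with $\tilde\lambda''\ge(2/H^2)\mathbf 1_E$.*

*Proof.* Parts 1 and 2 follow directly from Inequality (2). For Part 3, put
$$\chi(t)=\frac2{\sigma H^2}\int_E\big(t-\lambda(z)\big)_+\,dz,\qquad\tilde\lambda=\chi\circ\lambda .$$
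The function $\chi$ is convex and non-decreasing, vanishes at zero, and is Lipschitz with constant $A=2|E|/(\sigma H^2)$. So $\tilde\lambda$ is convex with values in $[0,Ab]$. For any tangent, Inequality (2) and Jensen's inequality give
$$\begin{aligned}\tilde\lambda(v)&\le\chi\Big(\sum_a|\pi_a|\lambda(q_a)+(1-\|\pi\|_1)\,b\Big)+\frac{Ab}H\\&\le\sum_a|\pi_a|\,\tilde\lambda(q_a)+Ab\Big(1-\|\pi\|_1+\frac1H\Big).\end{aligned}$$
Thus $\tilde\lambda$ is a barrier of weight $Ab$.

For almost every $z\in E$, the derivative of the convex function $v\mapsto(\lambda(v)-\lambda(z))_+$ jumps by $|\lambda'(z)|\ge\sigma$ at $z$. Its second derivative therefore dominates a point mass of size $\sigma$ at $z$. Integrating over $z\in E$ gives the bound on $\tilde\lambda''$. $\square$

**LEMMA 14** *$K\le240\,B\log_2H$.*

*Proof.* If $B>H/2$, the claim follows from $K\le H$. Otherwise, let $k\ge0$ be the largest integer with $4^{-k}/B\ge2/H$. Since $B\ge2/3$, we have $k\le\frac12\log_2H$. For $0\le j\le k$, put
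$$w_j=2^{-j}H,\qquad\sigma_j=\frac{w_j}{2BH^2}.$$

*Step 1: a barrier for each scale.* Fix $j$, and let $u_i=-H+iw_j$. For $1\le i<2^{j+1}$, Equation (6) gives
$$\max\big(\lambda_{u_i}(u_{i-1}),\lambda_{u_i}(u_{i+1})\big)\ge\frac{4^{-j}}B-\frac1H\ge\frac{4^{-j}}{2B}=\sigma_jw_j .$$
Let $i$ be the least index in this range with $\lambda_{u_i}(u_{i+1})\ge\sigma_jw_j$, and let $i=2^{j+1}$ if there is none. Define
$$\Lambda_j=\lambda_{u_{i-1}}+\lambda_{u_i},$$
omitting a term whose index is $0$ or $2^{j+1}$. This is a barrier of weight two.

Each $\lambda_u$ is convex, with minimum zero at $u$. So $\lambda_{u_i}$ has slope at least $\sigma_j$ to the right of $u_{i+1}$. By the minimality of $i$, the term $\lambda_{u_{i-1}}$ has slope at most $-\sigma_j$ to the left of $u_{i-2}$. In each of these regions the other term is monotone in the same direction. If a term was omitted, the corresponding region does not meet $J$. Therefore the set
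$$D_j=\{v\in J:|\Lambda_j'(v)|<\sigma_j\}$$
has measure at most $3w_j$.

*Step 2: curvature outside $D_k$.* Put $D_{-1}=J$ and $E_j=D_{j-1}\setminus D_j$. Then $|E_j|\le6w_j$, and the sets $E_0,\dots,E_k,D_k$ cover $J$. By Part 3 of Lemma 13, for each $j$ there is a barrier with second derivative at least $2/H^2$ on $E_j$ and weight at most
$$\frac{2\cdot2\cdot6w_j}{\sigma_jH^2}=48B .$$

*Step 3: curvature on $D_k$.* Let $v_0$ minimize $\Lambda_k$. Then $\Lambda_k(v)\ge\Lambda_k(v_0)+\sigma_k(|v-v_0|-3w_k)$ for all $v\in J$. Define
$$\tilde\Lambda(v)=\max\big(\Lambda_k(v),\ \Lambda_k(v_0)+\sigma_k|v-v_0|\big).$$
By the maximality of $k$,
$$0\le\tilde\Lambda-\Lambda_k\le3\sigma_kw_k=\frac32\cdot\frac{4^{-k}}B<\frac{12}H .$$
Part 2 of Lemma 13 shows that $\tilde\Lambda$ is a barrier of weight $14$. It is convex and satisfies $\tilde\Lambda(v)\ge\tilde\Lambda(v_0)+\sigma_k|v-v_0|$, so $|\tilde\Lambda'|\ge\sigma_k$ almost everywhere. Part 3 now gives a barrier with second derivative at least $2/H^2$ on $D_k$ and weight at most
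$$\frac{2\cdot14\cdot3w_k}{\sigma_kH^2}=168B .$$

The sum of the barriers from Steps 2 and 3 is curved. Its weight is at most
$$\big(48(k+1)+168\big)B\le(216+24\log_2H)\,B\le240\,B\log_2H.\qquad\square$$

We have shown that $B\ge\max\big(2/3,\,K/(240\log_2H)\big)$. Lemma 12 therefore gives Part 2 of Theorem 3, with $c_0=1/(576\cdot240)$.
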